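\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{theoremInf}[theorem]{Theorem (informal version)}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rect}{rect}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{Orthonormal wavelets from coordinatewise rectifier networks exist only up to dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
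Shaham, Cloninger and Coifman approximate functions on a $d$-dimensional manifold by a redundant system of wavelets. Each wavelet is computed by two layers of Rectified Linear Units (ReLU), and each unit of the first layer reads one local coordinate. We show that this architecture can compute an orthonormal wavelet basis if and only if $d\le4$. For $d\ge5$ it cannot compute even a tight wavelet frame, whatever the number of units, the weights, the dilation factor and the oversampling. Nor can it compute a localized basis with localized duals on a manifold. The obstruction is an antiderivative that preserves compact support, which exists from dimension five on.
\end{abstract}

\section{Introduction}
A common way to prove that a neural network approximates well is to let it compute the elements of a classical representation system. Shaham, Cloninger and Coifman \cite{SCC} used this approach to obtain rates that are governed by the dimension $d$ of a data manifold. On each chart they expand the target function in dilates and translates of
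\begin{equation}\label{eq:scc}
\psi(x)=\varphi(x)-\tfrac12\varphi(2^{-1/d}x),\qquad
\varphi(x)=C_d\rect\Big(\sum_{j=1}^d t(x_j)-2(d-1)\Big),
\end{equation}
where $t$ is a trapezoid. The coefficients, which become the output weights of the network, come from a dual frame that is not explicit, or from a greedy search.

An orthonormal basis would be better. The weights would be local inner products, and the best $N$-term approximation would be obtained by keeping the $N$ largest ones. A tight frame would still have the first of these properties. One may therefore ask whether other trapezoids, more units or more mother wavelets can turn \eqref{eq:scc} into such a system. Tensor products do not help, since they are not piecewise linear.

\subsection{The contribution of this work}
We answer this question in every dimension. We allow any \emph{coordinatewise network}, that is, any function
\begin{equation}\label{eq:N}
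f(x)=\sum_{i=1}^n w_i\rect\Big(\sum_{j=1}^d g_{ij}(x_j)\Big)
\end{equation}
with piecewise linear $g_{ij}$. This is the architecture of \eqref{eq:scc}, with no restriction on widths or weights.

\begin{theoremInf}
If $d\le4$, finitely many coordinatewise networks generate an orthonormal wavelet basis of $L_2(\R^d)$. If $d\ge5$, no finite set of them generates a tight wavelet frame.
\end{theoremInf}

The main part is the lower bound. We also extend it and determine its limits:
\begin{itemize}
\item On a manifold of dimension $d\ge5$, no basis that is localized together with its dual consists of coordinatewise networks, even on a single chart. Here the basis elements need not be dilates or translates of one another.
\item In any network with two hidden layers that computes the generators of a tight wavelet frame, at least $d(d-4)/8$ pairs of coordinates must share a first-layer unit. With unrestricted connections, two hidden layers give orthonormal bases in every dimension.
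\item Coordinatewise networks give frames whose ratio of bounds is arbitrarily close to $1$. Thus the infimum of this ratio is always $1$, and it is attained exactly when $d\le4$.
\end{itemize}

\subsection{The structure of this manuscript}
Section~\ref{sec:related} describes earlier results, and Section~\ref{sec:prelim} contains definitions and basic facts. Section~\ref{sec:tools} develops the construction for $d\le4$ and the obstruction for $d\ge5$. The main theorems are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists some open questions. Three technical proofs are placed in appendices.

\subsection{Notation}
We write $\rect(t)=\max\{0,t\}$. Functions are real valued. \emph{Piecewise linear} means continuous with finitely many affine pieces. Boxes and cubes have sides parallel to the axes. Derivatives are taken in the sense of distributions, and $\partial^J=\prod_{j\in J}\partial_j$. A \emph{triple} is one of the four three-element subsets of $\{2,3,4,5\}$. For a space $V$ of functions, $V(s\,\cdot)=\{f(s\,\cdot):f\in V\}$.

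\section{Related work}\label{sec:related}
Chui, Li and Mhaskar \cite{CLM} showed that a second hidden layer allows a network to localize. The system \eqref{eq:scc} is derived in \cite{SCC} from frame theory on spaces of homogeneous type. Hur, Lim and Lim \cite{HLL} extend this method to other activations. They also point out that one of its hypotheses, the double Lipschitz condition, fails for functions with kinks. We do not use the frame property of \eqref{eq:scc}. Neither paper obtains tightness. Riesz bases of rectifier networks appear in \cite{DDFHP,SV}, and their optimal bounds are studied in \cite{ACFS}. Those bases imitate the trigonometric system and are neither localized nor orthogonal.

With no constraint on the architecture, compactly supported piecewise linear tight frames exist in every dimension \cite{HLZ}. Donovan, Geronimo and Hardin constructed compactly supported piecewise linear orthonormal wavelets on the line \cite{DGH1}, and orthogonal piecewise linear scaling functions in the plane \cite{DGH2}. Their idea, called intertwining, is to place a space with a local orthonormal basis between two spline spaces. We use it to show that our lower bound is sharp.

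Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{BHRSY} and Zimmermann \cite{Zim} recently proved that two hidden layers compute every piecewise linear function. Any obstruction at this depth must therefore come from size or connectivity. Safran \cite{Saf} proved width lower bounds for the maximum function by applying extremal graph theory to the first layer, and we borrow this step in Corollary~\ref{cor:turan}. Such bounds concern one prescribed function. Our task is different, since we must exclude every possible set of generators from a class that is dense in $L_2$.

The functions \eqref{eq:N} are also the piecewise linear superpositions of Kolmogorov's form $\sum_iG_i(\sum_jg_{ij}(x_j))$, so our results apply to two-layer Kolmogorov--Arnold networks with linear splines. We know of no earlier obstruction to tight frames in this class. The step of our proof that produces compact support is modeled on Ehrenpreis's proof of the Hartogs extension theorem \cite{Ehr}.

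\section{Preliminaries}\label{sec:prelim}

\subsection{Networks and wavelet systems}
A piecewise linear function in $L_2(\R^d)$ vanishes on each of its unbounded pieces, so it has compact support.

\begin{definition}
$\cN_d$ is the space of compactly supported functions of the form \eqref{eq:N}. For $d\ge5$, write $z=(x_6,\dots,x_d)$, and let $\cS_d$ be the space of compactly supported functions of the form
\begin{equation}\label{eq:S}
f=\sum_{i=1}^n w_i\rect(g_i),\qquad g_i(x)=\sum_{j=1}^5 g_{ij}(x_j,z),
\end{equation}
with piecewise linear $g_{ij}$.
\end{definition}
Clearly $\cN_d\subseteq\cS_d$. Both spaces are invariant under translations and scalar dilations.

\begin{definition}
A \textbf{wavelet system} generated by a finite set $\Psi\subset L_2(\R^d)$ is a family
\[
\psi_{k,b}(x)=\rho^{kd/2}\psi(\rho^kx-b),\qquad \psi\in\Psi,\ k\in\Z,\ b\in B_{\psi,k},
\]
where $\rho>1$ and the number of points of $B_{\psi,k}\subset\R^d$ in a unit cube is uniformly bounded. It is \textbf{dyadic} if $\rho=2$ and $B_{\psi,k}=\Z^d$. It is a \textbf{frame} with bounds $0<A\le A'$ if
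\[
A\|u\|_2^2\le\sum_{\psi,k,b}\langle u,\psi_{k,b}\rangle^2\le A'\|u\|_2^2\qquad\text{for all }u\in L_2(\R^d),
\]
and a \textbf{tight frame} if one can take $A=A'$.
\end{definition}
The system of \cite{SCC} has one generator, $\rho=2^{1/d}$ and $B_{\psi,k}=\Z^d$. We quote two results, neither of which is needed for the lower bounds.

\begin{theorem}[\cite{DGH1}]\label{thm:DGH}
There is a dyadic orthonormal wavelet basis of $L_2(\R)$ generated by finitely many compactly supported piecewise linear functions.
\end{theorem}

\begin{theorem}[\cite{BHRSY,Zim}]\label{thm:two}
Every piecewise linear function on $\R^d$ is computed exactly by a rectifier network with two hidden layers.
\end{theorem}

\subsection{Kinks of piecewise linear functions}
Call an affine function \emph{normalized} if it has the form
\[
\ell(x)=x_1+a_2x_2+\dots+a_dx_d+a_0 .
\]
A statement holds at \emph{generic} points of $\{\ell=0\}$ if it holds outside finitely many affine subspaces of lower dimension. Let $f$ be piecewise linear. At a generic point $p$ of $\{\ell=0\}$ there is a unique number $\kappa_f(\ell,p)$, the \emph{kink} of $f$, such that $f-\kappa_f(\ell,p)\rect(\ell)$ is affine near $p$. Only finitely many $\ell$ carry nonzero kinks.

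For $\tau=x_1+u(x')$, where $x'=(x_2,\dots,x_d)$, let $\delta(\tau)$ be the measure $\zeta\mapsto\int\zeta(-u(x'),x')\,dx'$. The piecewise constant function $\partial_1f$ jumps by $\kappa_f$ across $\{\ell=0\}$. Since $f$ is continuous, $\partial_1f$ does not jump across hyperplanes parallel to the $x_1$ axis. Hence
\begin{equation}\label{eq:second}
\partial_1^2f=\sum_\ell\kappa_f(\ell,\cdot)\,\delta(\ell),\qquad
\partial_1\partial_2f=\sum_\ell a_2\,\kappa_f(\ell,\cdot)\,\delta(\ell).
\end{equation}
For a triple $J$ we weight the kinks differently and define
\begin{equation}\label{eq:mu}
\mu_Jf=\sum_\ell\Big(\prod_{j\in J}a_j\Big)\kappa_f(\ell,\cdot)\,\delta(\ell).
\end{equation}
This measure depends linearly on $f$ and vanishes outside $\supp(f)$. It scales like $\partial_1^2f$: for $s>0$,
\begin{equation}\label{eq:muscale}
\mu_J[f(s\cdot-b)]=s^2(\mu_Jf)(s\cdot-b).
\end{equation}

\section{Localizing coordinatewise networks}\label{sec:tools}
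The argument has five steps. The first two concern $d\le4$ and the others concern $d\ge5$.
\begin{enumerate}
\item We find a refinable triangulation whose hat functions lie in $\cN_d$ (Section~\ref{sec:hats}).
\item We turn the hat functions into orthonormal wavelets (Section~\ref{sec:orth}).
\item We construct an injective operator on $\cS_d$ that scales like an antiderivative and preserves supporting boxes (Section~\ref{sec:T}).
\item We extend its support property to sums over infinitely many scales (Section~\ref{sec:series}).
\item We show that no nonzero subspace of $\cS_d$ allows its elements to be cut into small local pieces (Section~\ref{sec:split}).
\end{enumerate}

\subsection{Computing hat functions in dimension at most four}\label{sec:hats}
\begin{definition}
A locally finite triangulation $\cK$ of $\R^d$ is \textbf{admissible} if
\begin{itemize}
\item $\cK$ subdivides the unit cubes of the integer grid, and $\frac12\cK$ subdivides $\cK$;
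\item $\cK$ is invariant under a lattice $\Lambda\supseteq2\Z^d$, and every simplex has at most one vertex outside $\Lambda$.
\end{itemize}
We denote by $V_\cK$ the space of compactly supported continuous functions that are affine on each simplex.
\end{definition}

\begin{lemma}\label{lem:hats}
For $d=2,3,4$, the hyperplanes
\begin{equation}\label{eq:arr}
x_j=n,\qquad \pm x_1\pm\dots\pm x_d=2n\qquad(n\in\Z)
\end{equation}
cut $\R^d$ into an admissible triangulation $\cK$, and $V_\cK\subset\cN_d$.
\end{lemma}
\begin{proof}
Call $v\in\Z^d$ even or odd according to the sum of its coordinates, and let $\Lambda$ be the lattice of even points. The family \eqref{eq:arr} is invariant under $\Lambda$ and is mapped into itself by $x\mapsto2x$. The reflections $x_j\mapsto2n-x_j$ preserve both the family and $\Lambda$, so it suffices to examine $[0,1]^d$. The hyperplanes that meet its interior are given there by $\|x-v\|_1=r$, where $v$ is a vertex, $0<r<d$, and $r$ has the parity of $v$.

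For $d=2$ we get the diagonal through the even vertices. For $d=3$, four planes cut off the corners at the odd vertices and leave the tetrahedron on the even vertices.

For $d=4$, eight hyperplanes cut off the corners $\|x-v\|_1<1$ at the odd vertices. These corners are disjoint and have volume $1/24$ each. The four diagonals joining opposite even vertices are orthogonal and have length $2$. Their convex hull is therefore a cross-polytope of volume $2/3$, and it fills the rest of the cube. The four remaining hyperplanes are $\|x-v\|_1=2$ with $v$ even. They miss the open corners, because an odd vertex is at distance $1$ or $3$ from $v$. They are the perpendicular bisectors of the four diagonals, so they cut the cross-polytope into $16$ simplices, each spanned by the center and four even vertices. Thus $\cK$ is admissible.

For $d=2,3,4$ the cube contains $4,8,17$ vertices of $\cK$ and is crossed by $1,4,12$ hyperplanes $\{\ell=0\}$. The functions $1,x_1,\dots,x_d$ and $\rect(\ell)$ are linearly independent on the cube, and there are $4,8,17$ of them. Hence on each unit cube, every $f\in V_\cK$ is a linear combination of rectified affine functions.

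It remains to join the cubes. Let $c_i(t)=\min\{\max\{t,i\},i+1\}$. If a function $u$ of one variable is supported in $(-n,n)$, then
\[
u(t)=\sum_{i=-n}^{n-1}\big(u(c_i(t))-u(i)\big).
\]
Applying this in each variable writes $f$ as a finite signed sum of functions $f(\gamma_1(x_1),\dots,\gamma_d(x_d))$, where each $\gamma_j$ is some $c_i$ or an integer constant. The argument stays in a single unit cube, so each term has the form \eqref{eq:N}.
\end{proof}

\begin{remark}
For $d=4$ the unit normals of \eqref{eq:arr} form the root system $D_4$, and $\cK$ is its triangulation by alcoves.
\end{remark}

\subsection{Orthogonalizing the hat functions}\label{sec:orth}
\begin{lemma}\label{lem:orth}
Let $\cK$ be an admissible triangulation of $\R^d$, $d\ge2$. For some $s>0$, a finite subset of $V_\cK(s\,\cdot)$ generates a dyadic orthonormal wavelet basis of $L_2(\R^d)$.
\end{lemma}
Appendix~\ref{app:orth} proves this by an intertwining argument.

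\subsection{Integrating a network without enlarging its box}\label{sec:T}
For the rest of this section $d\ge5$. To a representation \eqref{eq:S} we attach the piecewise quadratic function
\begin{equation}\label{eq:F}
F=\sum_{i=1}^n w_i\,\frac{\rect(g_i)^2}{2\,\partial_1g_i},
\end{equation}
where a term is zero wherever $\partial_1g_i=0$. The denominators are piecewise constant functions of $(x_1,z)$ alone. Thus $F$ is continuous at every point for which $(x_1,z)$ avoids finitely many hyperplanes. We call such points \emph{regular}. The function $F$ depends on the representation, but the next lemma shows that some of its third derivatives depend only on $f$.

\begin{lemma}\label{lem:F}
Let $f$ have the form \eqref{eq:S}, with or without compact support.
\begin{enumerate}[(a)]
\item $\partial^JF=\mu_Jf$ for every triple $J$.
\item If $\ell$ is normalized and $a_2\ne0$, then $F-\frac12\kappa_f(\ell,p)\rect(\ell)^2$ is a polynomial near a generic point $p$ of $\{\ell=0\}$.
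\end{enumerate}
\end{lemma}
This is a computation with the chain rule, carried out in Appendix~\ref{app:F}. We now remove the part of $F$ that depends on the representation.

\begin{lemma}\label{lem:T}
There is a linear map $T$ from $\cS_d$ to compactly supported piecewise quadratic functions, defined almost everywhere, with the following properties.
\begin{enumerate}[(a)]
\item $\partial^JTf=\mu_Jf$ for every triple $J$.
\item If $f$ vanishes outside a closed box, so does $Tf$.
\item $T[f(s\cdot-b)]=s^{-1}(Tf)(s\cdot-b)$ for $s>0$ and $b\in\R^d$.
\item If $f\ne0$, there are a normalized $\ell$, a point $p\in\supp(f)$ with $\ell(p)=0$, and $\kappa\ne0$, such that near $p$ the function $f-\kappa\rect(\ell)$ is affine and $Tf-\frac\kappa2\rect(\ell)^2$ is a polynomial. In particular, $Tf\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ vanish outside $\prod_j[\alpha_j,\beta_j]$. For $2\le j\le5$, let $E_j$ be the operator that sets $x_j$ equal to $\alpha_j-1$. Put $\Delta_j=I-E_j$ and $\Delta^J=\prod_{j\in J}\Delta_j$. For a smooth $u$, the function $\Delta^Ju$ is an iterated integral of $\partial^Ju$ in the variables indexed by $J$.

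Let $J$ be a triple and let $i\in\{1,\dots,d\}\setminus J$. By Lemma~\ref{lem:F}(a), $\partial^JF=0$ on the open set $\{x_i\notin[\alpha_i,\beta_i]\}$. Mollifying $F$ and passing to the limit gives
\begin{equation}\label{eq:vanish}
\Delta^JF(x)=0\quad\text{at every regular $x$ with }x_i\notin[\alpha_i,\beta_i].
\end{equation}
Take $i$ to be the element of $\{2,3,4,5\}$ that is not in $J$. Then \eqref{eq:vanish} shows that $E_i\Delta^JF=0$, so at regular points
\[
\Delta^JF=\Delta_2\Delta_3\Delta_4\Delta_5F\qquad\text{for all four triples }J.
\]
Define $Tf$ to be this common function. Every index $i\le d$ is missed by some triple, so \eqref{eq:vanish} gives (b). Since $\partial_jE_j=0$, we have $\partial^J\Delta^JF=\partial^JF$, which gives (a).

The Fourier transform shows that $\partial^J$ is injective on compactly supported distributions. By (a), $Tf$ therefore depends neither on the representation nor on the box, and $T$ is linear. In the same way, (c) follows from \eqref{eq:muscale}.

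If $f\ne0$, then $\partial_1\partial_2f\ne0$, because $f$ has compact support. By \eqref{eq:second}, $f$ has a nonzero kink on an open part of a hyperplane $\{\ell=0\}$ with $a_2\ne0$. The difference $Tf-F$ is a signed sum of the functions $(\prod_{j\in S}E_j)F$ with $\emptyset\ne S\subseteq\{2,3,4,5\}$. Each of them is the function \eqref{eq:F} for a representation of $(\prod_{j\in S}E_j)f=0$. By Lemma~\ref{lem:F}(b), each is a polynomial near generic points of $\{\ell=0\}$. Applying Lemma~\ref{lem:F}(b) to $F$ itself gives (d).
\end{proof}

\begin{remark}
The proof needs four variables besides $x_1$, and the conclusion is false for $d=4$. In Lemma~\ref{lem:hats}, the hat function at the center of $[0,1]^4$ is given on the cube by
\[
h=1-\tfrac12\sum_\ell|\ell|+\sum_{v\text{ odd}}\rect(1-\|x-v\|_1),
\]
where $\ell$ runs over the normalized equations of the four central hyperplanes. These have kink $-1$ and $a_2a_3a_4=1$. The corner hyperplanes have kink $1$ and $a_2a_3a_4=-1$. So $\mu_{\{2,3,4\}}h$ has negative total mass and is not a derivative of a compactly supported function.
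\end{remark}

\subsection{Summing over coarse scales}\label{sec:series}
The operator $T$ is defined only on finite networks, so its use on a series requires an argument.

\begin{lemma}\label{lem:series}
Let $\Psi\subset\cS_d$ be finite, $\rho>1$ and $C>0$. For each $k<0$, let $u_k$ be a sum of at most $C$ terms $c\,\psi(\rho^k\cdot-b)$ with $\psi\in\Psi$ and $|c|\le C\rho^{2k}$. If $u=\sum_{k<0}u_k$ vanishes outside a closed box $Q$, then $v=\sum_{k<0}Tu_k$ vanishes almost everywhere outside $Q$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:T}(c), $\|Tu_k\|_\infty=O(\rho^k)$. Both series thus converge uniformly, and $v$ tends to zero at infinity.

Along lines parallel to the $x_1$ axis, the total variation of $\partial_1u_k$ is $O(\rho^{3k})$. So the measures $\partial_1^2u_k$ are summable in total variation on bounded sets, and their sum is $\partial_1^2u$. They are carried by countably many hyperplanes $\{\ell=0\}$ with finitely many directions, and they give no mass to the intersection of two distinct hyperplanes. Hence for each triple $J$ there is a single bounded Borel function $m_J$ with $\mu_Ju_k=m_J\,\partial_1^2u_k$ for all $k$: put $m_J=\prod_{j\in J}a_j$ at points that lie on exactly one of the hyperplanes, and $m_J=0$ elsewhere. Therefore
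\[
\partial^Jv=\sum_{k<0}m_J\,\partial_1^2u_k=m_J\,\partial_1^2u=0\qquad\text{outside }Q.
\]

Write $Q=\prod_j[\alpha_j,\beta_j]$, fix $i\le d$, and choose a triple $J$ with $i\notin J$. Let $v_\varepsilon$ be a mollification of $v$ at radius $\varepsilon$. On the set $\dist(x_i,[\alpha_i,\beta_i])>\varepsilon$, every mixed difference of $v_\varepsilon$ in the three variables of $J$ vanishes. Letting the three increments tend to infinity shows that $v_\varepsilon=0$ there. Now let $\varepsilon\to0$.
\end{proof}

\subsection{Cutting a network into small pieces}\label{sec:split}
\begin{lemma}\label{lem:split}
Let $W$ be a linear subspace of $\cS_d$. Suppose that for every $\varepsilon>0$, every $f\in W$ is a finite sum of elements of $W$, each supported in a cube of side $\varepsilon$ that meets $\supp(f)$. Then $W=\{0\}$.
\end{lemma}
\begin{proof}
By linearity and Lemma~\ref{lem:T}(b), the hypothesis gives
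\begin{equation}\label{eq:local}
\supp(Tf)\subseteq\supp(f)\qquad\text{for all }f\in W.
\end{equation}
Suppose that some $f_0\in W$ has no zeros in an open ball $O$. By cutting $f_0$ into pieces, we see that every ball in $O$ contains the support of a nonzero element of $W$.

For an open ball $B$, let $\mathcal A(B)$ be the space of affine functions that agree on $B$ with an element of $W$. It can only grow when $B$ shrinks. Choose $B\subseteq O$ for which its dimension is largest. Then $\mathcal A(B')=\mathcal A(B)$ for all balls $B'\subseteq B$. Choose $f_1,\dots,f_r\in W$ that agree on $B$ with a basis $\lambda_1,\dots,\lambda_r$ of $\mathcal A(B)$. Shrink $B$ so that each $Tf_i$ is a polynomial $q_i$ on $B$. Let $L$ be a linear map from all affine functions to polynomials, with $L\lambda_i=q_i$.

Suppose that $f\in W$ equals an affine function $\lambda$ on a ball $B'\subseteq B$. Then $\lambda=\sum c_i\lambda_i$ for some $c_i$, and \eqref{eq:local} applied to $f-\sum c_if_i$ gives $Tf=L\lambda$ on $B'$. Now take a nonzero $f\in W$ supported in $B$, and use this on the two sides of the hyperplane in Lemma~\ref{lem:T}(d). Subtracting the two polynomial identities and dividing by $\kappa$, we get
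\begin{equation}\label{eq:square}
L\ell=\tfrac12\ell^2 .
\end{equation}
Let $\mathcal H$ be the set of normalized $\ell$ that satisfy \eqref{eq:square}. Every ball in $B$ meets the zero set of some $\ell\in\mathcal H$, so $\mathcal H$ is infinite.

On the other hand, identify $\ell$ with $a=(a_0,a_2,\dots,a_d)\in\R^d$. Comparing coefficients in \eqref{eq:square} shows that each product $a_ia_j$ agrees on $\mathcal H$ with an affine function of $a$. By induction on the degree, so does every polynomial in $a$. Polynomials can take arbitrary values on a finite set, so $|\mathcal H|\le d+1$. This is a contradiction.
\end{proof}

\section{Specifying the dimensions that allow orthogonality}\label{sec:main}
We can now prove the main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}[(i)]
\item If $d\le4$, a finite subset of $\cN_d$ generates a dyadic orthonormal wavelet basis of $L_2(\R^d)$.
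\item If $d\ge5$, no wavelet system generated by a finite subset of $\cS_d$, and in particular of $\cN_d$, is a tight frame of $L_2(\R^d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:DGH} for $d=1$. For $d=2,3,4$ it follows from Lemmas~\ref{lem:hats} and~\ref{lem:orth}.

For (ii), suppose that $\Psi\subset\cS_d$ generates a tight frame with bound $A$. Let each generator be supported in a cube of side $r$. Fix bounded, compactly supported Borel representatives of the functions $T\psi$. By Lemma~\ref{lem:T}(c) we may take
\begin{equation}\label{eq:Tscale}
T\psi_{k,b}=\rho^{-k}(T\psi)_{k,b}.
\end{equation}
Let $\sum'$ denote summation over all $\psi$, all $k<0$ and all $b\in B_{\psi,k}$, and define
\begin{align*}
K_0(x,y)&={\sum}'\psi_{k,b}(x)\,\psi_{k,b}(y),\\
K_1(x,y)&={\sum}'T\psi_{k,b}(x)\,\psi_{k,b}(y),\\
K_2(x,y)&={\sum}'T\psi_{k,b}(x)\,T\psi_{k,b}(y).
\end{align*}
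When one variable is fixed, each scale contributes a bounded number of terms. The terms of $K_i$ at scale $k$ are $O(\rho^{k(d-i)})$. So all three series converge uniformly and are bounded. The kernel $K_0$ is continuous, and $K_1$ is continuous in $y$.

Let $u,v$ be bounded functions with compact supports at $\ell_\infty$ distance greater than $r$. No wavelet with $k\ge0$ meets both supports. Polarizing the tight frame identity gives
\[
0=A\langle u,v\rangle=\iint K_0(x,y)u(x)v(y)\,dx\,dy .
\]
Hence $K_0=0$ on $\Omega=\{(x,y):\|x-y\|_\infty>r\}$.

For every fixed $y$, apply Lemma~\ref{lem:series} to $K_0(\cdot,y)$. We find that $K_1=0$ almost everywhere on $\Omega$. By Fubini's theorem and continuity in $y$, for almost every $x$ the function $K_1(x,\cdot)$ vanishes outside $x+[-r,r]^d$. Its coefficients are $O(\rho^{k(d-1)})$, so Lemma~\ref{lem:series} applies again, now in $y$. Thus $K_2=0$ almost everywhere on $\Omega$.

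A bounded kernel that vanishes on $\Omega$ defines a bounded operator on $L_2$. With $C=(2r)^d\|K_2\|_\infty$ we therefore have, for every bounded $u$ of compact support,
\[
{\sum}'\langle u,T\psi_{k,b}\rangle^2=\iint K_2(x,y)u(x)u(y)\,dx\,dy\le C\|u\|_2^2 .
\]
Take $u=T\psi_{k,b}$ and keep one term on the left. By \eqref{eq:Tscale},
\begin{equation}\label{eq:contra}
\rho^{-2k}\|T\psi\|_2^2\le C\qquad\text{whenever }k<0\text{ and }B_{\psi,k}\ne\emptyset .
\end{equation}
Since $T$ is injective, only finitely many negative scales contain nonzero wavelets. If the sets $B_{\psi,k}$ are all nonempty, this is already a contradiction.

In general, we may now rescale so that no negative scale contains a nonzero wavelet, with $C$ below depending only on $\Psi$, $\rho$ and the density bound for the sets $B_{\psi,k}$. Indeed, $\|K_2\|_\infty$ was bounded in terms of these data alone. Dilating the whole frame by a power of $\rho$ shifts the scale index, and it preserves both these data and tightness. We can thus move any one nonzero wavelet to an arbitrary scale $k<0$, and \eqref{eq:contra} holds for it with the same $C$. Letting $k\to-\infty$ gives $T\psi=0$, which contradicts Lemma~\ref{lem:T}(d).
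\end{proof}

\begin{remark}
An invertible linear change of variables maps tight wavelet frames to tight wavelet frames. So (ii) is unaffected by the linear layer that computes the local coordinates in \cite{SCC}.
\end{remark}

\begin{remark}
For $d\le4$, part (i) gives the sparse approximation rate of \cite{SCC} on $\R^d$ with explicit weights. If the coefficients $\langle f,\psi_{k,b}\rangle$ have $\ell_1$ norm $M$, then the $(N+1)$-st largest has modulus at most $M/(N+1)$. Keeping the $N$ largest yields a coordinatewise network with $O(N)$ units and squared error at most $M^2/(N+1)$.
\end{remark}

A curved manifold has no dilations or translations, so one would adapt each basis function to its location and scale. This does not remove the obstruction. Let $\Gamma\subset\R^m$ be a compact smooth $d$-dimensional manifold with its surface measure. Call a Schauder basis $\{\psi_n\}$ of $L_2(\Gamma)$ \emph{local} if its dual functions $\widetilde\psi_n$ satisfy
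\[
\diam\big(\supp(\psi_n)\cup\supp(\widetilde\psi_n)\big)\to0 .
\]
Every orthonormal basis with shrinking supports is local.

\begin{theorem}\label{thm:manifold}
Let $d\ge5$ and let $(U,\phi)$ be a chart of $\Gamma$. There is no local basis of $L_2(\Gamma)$ such that, for every $n$, $\psi_n=f_n\circ\phi$ on $U$ for some coordinatewise network $f_n$.
\end{theorem}
\begin{proof}
Suppose that there is such a basis. Let $O$ be an open cube with $\overline O\subset\phi(U)$. Consider the finite combinations $u$ of the $\psi_n$ that have compact support in $\phi^{-1}(O)$. Let $W$ consist of the functions $u\circ\phi^{-1}$, extended by zero. Each agrees on $\overline O$ with a network \eqref{eq:N} that vanishes on $\partial O$. The nearest point map onto $\overline O$ is piecewise linear and acts on each coordinate separately. Composing with it shows that $W\subseteq\cN_d$.

Infinitely many $\psi_n$ are nonzero on a fixed compact subset of $\phi^{-1}(O)$ with nonempty interior. All but finitely many of these are supported in $\phi^{-1}(O)$. Hence $W\ne\{0\}$.

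Let $u$ be as above and let $\varepsilon>0$. Choose $N$ so that $u$ is a combination of $\psi_1,\dots,\psi_N$ and the diameters above are less than $\varepsilon$ for $n>N$. Partition $\supp(u)$ into finitely many Borel sets $E$ of diameter less than $\varepsilon$. Then $u=\sum_Eu_E$, where
\[
u_E=\sum_{n\le N}\langle u1_E,\widetilde\psi_n\rangle\psi_n=u1_E-\sum_{n>N}\langle u1_E,\widetilde\psi_n\rangle\psi_n .
\]
The first expression is a finite combination, and the second is supported within distance $\varepsilon$ of $E$. For small $\varepsilon$ each $u_E$ thus defines an element of $W$. Since $\phi$ is uniformly continuous on $\phi^{-1}(\overline O)$, the space $W$ satisfies the hypothesis of Lemma~\ref{lem:split}. This is a contradiction.
\end{proof}

Next we show that connectivity, rather than depth, causes the obstruction.

\begin{corollary}\label{cor:turan}
Suppose that the outputs of a rectifier network with two hidden layers generate a tight wavelet frame of $L_2(\R^d)$. Then there are at least $d(d-4)/8$ pairs $\{i,j\}$ such that some first-layer unit has nonzero weights on both $x_i$ and $x_j$. On the other hand, for every $d$ there is a network with two hidden layers whose outputs generate a dyadic orthonormal wavelet basis.
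\end{corollary}
\begin{proof}
Regard these pairs as the edges of a graph on $\{1,\dots,d\}$. If five vertices were independent, the outputs would lie in $\cS_d$ after a permutation of the coordinates. This contradicts Theorem~\ref{thm:main}(ii). By Tur\'an's theorem, a graph with no five independent vertices has at least $\frac d2(\frac d4-1)$ edges.

The hyperplanes $x_j=n$ and $x_i-x_j=n$, $n\in\Z$, define Kuhn's triangulation, which is admissible with $\Lambda=\Z^d$. The second claim follows from Lemma~\ref{lem:orth} and Theorems~\ref{thm:DGH} and~\ref{thm:two}.
\end{proof}

In particular, if each first-layer unit reads a bounded number of coordinates, tightness requires $\Omega(d^2)$ such units, while \eqref{eq:scc} uses $8d$. Finally, Theorem~\ref{thm:main}(ii) cannot be strengthened to a uniform gap between the frame bounds.

\begin{proposition}\label{prop:near}
For every $d$ and every $\varepsilon\in(0,1)$, some $2^d-1$ elements of $\cN_d$ generate a dyadic wavelet frame with bounds $1-\varepsilon$ and $1+\varepsilon$.
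\end{proposition}
Appendix~\ref{app:near} proves this by perturbing the Haar basis, as Govil and Zalik \cite{GZ} did on the line.

\section{Conclusions}\label{sec:concl}
The proof has a geometric part and an analytic part. The geometric part shows that up to dimension four, the architecture of \cite{SCC} contains a full refinable finite element space, which can be orthogonalized. The analytic part shows that from dimension five on, every compactly supported function in this architecture has a canonical piecewise antiderivative supported in the same box. This excludes tight wavelet frames and local bases. These lower bounds concern exact reconstruction formulas, and they do not limit approximation rates.

Several questions remain. Our bases for $d=2,3,4$ have very many generators, and we do not know the smallest possible number. We constructed them on $\R^d$, and have not shown that every curved manifold of dimension at most four has a local orthonormal basis of this kind. The lower bound assumes one coordinate system per chart, so it does not cover the rotated wavelets suggested in \cite{SCC}. It would also be interesting to find the critical dimension when the outer rectifier in \eqref{eq:N} is replaced by one of its powers.

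\appendix

\section{Proof of Lemma \ref{lem:orth}}\label{app:orth}
Write $V=V_\cK$ and $V'=V(2\,\cdot)$, so that $V\subset V'$. Let $h_v\in V$ be the hat function at the vertex $v$, and let $\nu$ be the number of vertices per unit volume. Spans are algebraic. A family is \emph{$L$-periodic} if it consists of the translates by $L\Z^d$ of finitely many compactly supported functions. The translation vector of a member is its \emph{position}.

Let $M$ be the operator that averages over each $d$-simplex, and put $\gamma=\sqrt{(d+1)/(d+2)}<1$. If $v,w$ are vertices of a simplex $\sigma$, then $\int_\sigma h_vh_w=|\sigma|(1+\delta_{vw})/((d+1)(d+2))$. Hence
\begin{equation}\label{eq:mass}
\langle h_v,h_w\rangle=\gamma^2\langle Mh_v,Mh_w\rangle+\omega_v\delta_{vw},\qquad
\omega_v=\frac{|\supp(h_v)|}{(d+1)(d+2)} .
\end{equation}
In particular, the $h_v$ form a Riesz basis of $\overline V$. We need three propositions. The first adapts the local dual functions of Stevenson \cite{Ste}.

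\begin{proposition}\label{prop:dual}
There is a $2$-periodic family $\theta_v\in V'$ with $\langle\theta_v,h_w\rangle=\delta_{vw}$.
\end{proposition}
\begin{proof}
Let $v\in\Lambda$ be a vertex. Then $h_v(2\cdot-v)\in V'$. For $x\in\supp(h_v)$ we have $h_w(\frac{x+v}2)=\frac12(h_w(x)+\delta_{vw})$. A change of variables gives
\[
2^{d+1}\langle h_v(2\cdot-v),h_w\rangle=\langle h_v,h_w\rangle+\delta_{vw}\textstyle\int h_v .
\]
So we can take $\theta_v=(2^{d+1}h_v(2\cdot-v)-h_v)/\int h_v$. The hats at vertices outside $\Lambda$ are mutually orthogonal, by admissibility. For such a vertex take $\theta_v=(h_v-\sum_{w\in\Lambda}\langle h_v,h_w\rangle\theta_w)/\|h_v\|_2^2$.
\end{proof}

\begin{proposition}\label{prop:R}
There is an operator $R$ on $L_2(\R^d)$ with $\gamma\|R\|<1$ and $\langle Ru,h_v\rangle=\langle u,h_v\rangle$ for all $u$ and $v$. It commutes with translations by $2\Z^d$, and it maps compactly supported functions into the span of the $h_v$ and $\theta_v$.
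\end{proposition}
\begin{proof}
Let $P$ be the orthogonal projection onto $\overline V$. The positive operator $Su=\sum_v\langle u,h_v\rangle h_v$ is zero on $V^\perp$ and invertible on $\overline V$. So $P_n=I-(I-S/\|S\|)^n$ tends to $P$ in norm. Put $R_0u=\sum_v\langle u,h_v\rangle\theta_v$ and $R=P_n+R_0(I-P_n)$. All the claims except the norm bound hold for every $n$. Since $R_0$ is bounded and $R_0(I-P)=0$, we have $R\to P$ in norm as $n\to\infty$.
\end{proof}

\begin{proposition}\label{prop:Y}
There is a periodic orthonormal family whose span $Y$ satisfies $V\subset Y\subset V'$.
\end{proposition}
\begin{proof}
Choose an even integer $L_1$ such that $Q=[0,L_1]^d$ contains at most $\frac54\nu L_1^d$ vertices. This number bounds the dimension of $\{1_QMf:f\in V\}$. Translate an orthonormal basis of this space by $L_1\Z^d$. We get an orthonormal family $s_\alpha$, with positions $p_\alpha$, such that
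\begin{equation}\label{eq:steps}
\sum_\alpha\langle h_v,s_\alpha\rangle\langle h_w,s_\alpha\rangle=\langle Mh_v,Mh_w\rangle .
\end{equation}
Consider the matrix $G_{\alpha\beta}=\delta_{\alpha\beta}-\gamma^2\langle Rs_\alpha,Rs_\beta\rangle$. It is invariant under translations by $L_1\Z^d$, its entries vanish when $|p_\alpha-p_\beta|$ exceeds some $r_0$, and $G\ge(1-\gamma^2\|R\|^2)I$.

We split $G$ into finite positive semidefinite blocks, by a device similar to that of Dritschel \cite{Dri}. Fix a continuous $\chi$, supported in a cube of volume $\frac54$, with $\sum_{n\in\Z^d}\chi(x-n)^2=1$. For a large multiple $L$ of $L_1$, put
\[
\chi_n(\alpha)=\chi(p_\alpha/L-n),\qquad c_{\alpha\beta}=\sum_n\chi_n(\alpha)\chi_n(\beta).
\]
As $L\to\infty$, $c_{\alpha\beta}\to1$ uniformly for $|p_\alpha-p_\beta|\le r_0$. Let $\widetilde G_{\alpha\beta}=G_{\alpha\beta}/c_{\alpha\beta}$ for these pairs, and let the other entries be zero. Each row has a bounded number of nonzero entries, so $\|\widetilde G-G\|\to0$. Hence $\widetilde G\ge0$ for large $L$, and
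\[
G=\sum_nG^{(n)},\qquad G^{(n)}_{\alpha\beta}=\chi_n(\alpha)\widetilde G_{\alpha\beta}\chi_n(\beta),\qquad G^{(n)}\ge0 .
\]
The block $G^{(0)}$ has at most $(\frac{25}{16}+o(1))\nu L^d$ nonzero rows.

Let $Z$ consist of the functions in $V'$ that are supported in $[0,L]^d$ and are orthogonal to all $h_v$ and $\theta_v$. Counting interior vertices of $\frac12\cK$ and constraints gives
\[
\dim Z\ge(2^d-2-o(1))\nu L^d\ge(2-o(1))\nu L^d .
\]
For large $L$, the block $G^{(0)}$ is therefore the Gram matrix of vectors $y_{\alpha,0}\in Z$. Translating by $Ln$ gives vectors $y_{\alpha,n}\in Z(\cdot-Ln)$ with Gram matrix $G^{(n)}$. These translates of $Z$ are mutually orthogonal. So the finite sums $y_\alpha=\sum_ny_{\alpha,n}$ have Gram matrix $G$. They are orthogonal to every $h_v$ and every $Rs_\beta$.

It follows that the functions $\eta_\alpha=\gamma Rs_\alpha+y_\alpha$ form an $L$-periodic orthonormal family in $V'$, with $\langle h_v,\eta_\alpha\rangle=\gamma\langle h_v,s_\alpha\rangle$. Define
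\[
\xi_v=\omega_v^{-1/2}\Big(h_v-\sum_\alpha\langle h_v,\eta_\alpha\rangle\eta_\alpha\Big).
\]
These sums are finite. The $\xi_v$ are orthogonal to the $\eta_\alpha$, and they are orthonormal by \eqref{eq:mass} and \eqref{eq:steps}. The $\xi_v$ and $\eta_\alpha$ together form the required family.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orth}]
Put $Y'=Y(2\,\cdot)$. Then $Y\subset V'\subset Y'$, and dilation gives a periodic orthonormal basis of $Y'$. Let $L$ now be a large multiple of the period in Proposition~\ref{prop:Y}. Let $u_1,\dots,u_r$ be the basis functions of $Y$ with positions in $[0,L)^d$. The basis functions of $Y'$ with positions in this cube span a space $Y'_0$ of dimension $2^dr$. The space $Y'$ is the orthogonal sum of the translates of $Y'_0$ by $L\Z^d$.

As $L\to\infty$, at most $(1+o(1))r$ basis functions of $Y$ fail to be orthogonal to $Y'_0$. So for large $L$,
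\[
\dim(Y'_0\cap Y^\perp)\ge(2^d-1-o(1))r\ge r .
\]
Choose an orthonormal basis $e_1,\dots,e_{2^dr}$ of $Y'_0$ with $e_1,\dots,e_r\perp Y$. The functions $d_{i,n}=(u_i-e_i)(\cdot-Ln)$, $i\le r$, $n\in\Z^d$, are orthogonal and have squared norm $2$. Hence
\[
Hf=f-\sum_{i,n}\langle f,d_{i,n}\rangle d_{i,n}
\]
is an orthogonal (Householder) reflection. It preserves $Y'$, commutes with translations by $L\Z^d$, and maps $e_i$ to $u_i$ for $i\le r$. Consequently the translates of $\psi_i=He_i$, $r<i\le2^dr$, form an orthonormal basis of $\overline{Y'}\ominus\overline Y$.

The closures of the spaces $Y(2^k\cdot)$ are nested. Their union is dense, since it contains all $V(2^k\cdot)$. Their intersection is zero, since by \eqref{eq:mass} every $f$ in the closure of $V'(2^k\cdot)$ satisfies $\|f\|_\infty\le C2^{kd/2}\|f\|_2$. So the functions $2^{kd/2}\psi_i(2^k\cdot-Ln)$ form an orthonormal basis of $L_2(\R^d)$. The required generators are $L^{d/2}\psi_i(L\,\cdot)\in V(4L\,\cdot)$.
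\end{proof}

\section{Proof of Lemma \ref{lem:F}}\label{app:F}
By linearity we may assume that $f=\rect(g)$ with $g=\sum_{j=1}^5g_j(x_j,z)$. Suppose that $g=s\tau$ on an open set, where $s$ is constant and $\partial_1\tau=1$. With $c=\rect(-s)$, we have on that set
\begin{equation}\label{eq:unit}
f=|s|\rect(\tau)-c\tau,\qquad F=\tfrac12|s|\rect(\tau)^2-\tfrac12c\tau^2 .
\end{equation}

(a) Up to finitely many hyperplanes, divide the space of the variables $(x_1,z)$ into open convex polyhedra $D$ on which $g_1$ is affine. Regard $1_D$ as a function on $\R^d$. The dividing hyperplanes do not involve $x_2,\dots,x_5$, so by \eqref{eq:mu} they carry no mass of $\mu_Jf$. It thus suffices to prove that $\partial^J(1_DF)=1_D\,\mu_Jf$.

Let $s$ be the value of $\partial_1g$ on $D$. If $s=0$, both sides vanish. Otherwise $g=s\tau$ on $D$, where $\tau=x_1+u$ and $u=\sum_{j=2}^5u_j(x_j,z)$ with piecewise linear $u_j$. Each term in the expansion of $\tau^2$ involves at most two of $x_2,\dots,x_5$, so $\partial^J(1_D\tau^2)=0$.

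For $j\in J$, the function $\partial_ju_j$ does not depend on the other variables of $J$, and $1_D$ depends on none of them. So for smooth $\Theta$ the chain rule gives
\[
\partial^J\big(1_D\,\Theta(\tau)\big)=1_D\,\Theta'''(\tau)\prod_{j\in J}\partial_ju_j .
\]
Let $\Theta$ run through mollifications of $\frac12\rect^2$, so that $\Theta'''$ is an approximate identity. Pair with a test function and integrate first in $x_1$. Dominated convergence and \eqref{eq:unit} give
\begin{equation}\label{eq:limit}
\partial^J(1_DF)=1_D\,|s|\Big(\prod_{j\in J}\partial_ju_j\Big)\delta(\tau).
\end{equation}
The points where $-u$ is an endpoint of the interval $\{x_1:(x_1,z)\in D\}$ do not affect this limit. For fixed $z$ they form at most two level sets of $u$, and each $\partial_ju_j$ vanishes almost everywhere on a level set.

By \eqref{eq:unit}, $\partial_1^2f=|s|\delta(\tau)$ on $D$. On each of its affine pieces, $\tau$ is a normalized function with $a_j=\partial_ju_j$ for $j\in J$. So the right side of \eqref{eq:limit} equals $1_D\,\mu_Jf$.

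(b) The function $g$ is locally affine off finitely many hyperplanes, each of which involves at most one of $x_1,\dots,x_5$. Since $\ell$ involves both $x_1$ and $x_2$, $g$ is affine near a generic point $p$ of $\{\ell=0\}$. At a generic $p$, either $g(p)\ne0$, or $g=s\ell$ near $p$ for some $s\in\R$. In the first case $f$ is affine and $F$ is a polynomial near $p$. In the second case \eqref{eq:unit} holds with $\tau=\ell$, so $\kappa_f(\ell,p)=|s|$ and the claim follows. \qed

\section{Proof of Proposition \ref{prop:near}}\label{app:near}
Each of the $2^d-1$ Haar wavelets is a signed sum of the indicators of the $2^d$ dyadic subcubes $\prod_jI_j$ of $[0,1]^d$, and the signs add up to zero. For $0<\eta\le1$, replace each indicator by
\[
\rect\Big(1-\eta^{-1}\sum_j\dist(x_j,I_j)\Big).
\]
This gives an element of $\cN_d$. Let $e$ be its difference from the Haar wavelet. Then $e$ has integral zero and is supported in $[-1,2]^d$, and $\|e\|_2\to0$ as $\eta\to0$. Its supremum and total variation are bounded uniformly in $\eta$, so $\|e(\cdot+t)-e\|_2^2\le C|t|$. Here and below $C$ depends only on $d$.

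Define $A_kc=\sum_{b\in\Z^d}c_b\,e_{k,b}$ for $c\in\ell_2(\Z^d)$. By bounded overlap, $u=A_0c$ satisfies $\|u(\cdot+t)-u\|_2^2\le C|t|\,\|c\|^2$ for $\|t\|_\infty\le3$. Let $k\ge0$ and $Q_b=2^{-k}(b+[-1,2]^d)$. Since $e$ has integral zero, we may subtract the mean of $u$ on $Q_b$, which gives
\[
\langle u,e_{k,b}\rangle^2\le\frac{\|e\|_2^2}{|Q_b|}\int_{\|t\|_\infty\le3\cdot2^{-k}}\int_{Q_b}|u(x+t)-u(x)|^2\,dx\,dt .
\]
Summing over $b$ yields $\|A_k^*A_0\|\le C2^{-k/2}\|e\|_2$. By scaling and symmetry, $\|A_k^*A_l\|\le C2^{-|k-l|/2}\|e\|_2$ for all $k,l\in\Z$. So the Gram operator of $\{e_{k,b}\}$ has norm at most $C\|e\|_2$. As $\eta\to0$, the synthesis operator of the perturbed system therefore converges in norm to that of the Haar basis, which is unitary. Both frame bounds tend to $1$. \qed

\end{document}
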